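# Panel Data Inference with Few Moments: Edgeworth Expansions and the Exact Rate of Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels generated by high-dimensional moving averages of infinite order whose innovations have $J>2$ finite moments. For the pooled mean, we give a necessary and sufficient condition on the coefficients for Edgeworth expansions of every order to hold for all innovation laws, lattice laws included. For the vector of individual means, we show that the worst-case error of the Gaussian approximation is exactly of order
$$\min\Big\{1,\ \frac{N^{1/J}}{\sqrt T}+\frac{N}{T^{J/2-1}(\log N)^{J/2}}\Big\},$$
with no restriction on cross-sectional dependence. We also give a homogeneity test that is valid whenever this quantity vanishes. For $N\asymp T$, four moments suffice.

## 1 Introduction

A basic question about a panel is whether its individuals share a common mean. Gao, Liu, Peng and Yan (2025; GLPY hereafter) consider $x_{it}=\mu_i+\epsilon_{it}$, with $i\le N$ and $t\le T$, and the hypotheses
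$$\mathbb H_0:\ \mu_i=\mu\text{ for all }i;\qquad \mathbb H_1:\ \mu_i\ne\mu\text{ for some }i.$$
Their errors form a high-dimensional moving average of infinite order, HDMA($\infty$), which allows serial dependence and both weak and strong cross-sectional dependence. Two approximations underlie their theory, and this article aims to

1. determine when the Edgeworth expansion of the pooled mean (their Theorem 1) holds, and extend it to every order;
2. determine the exact accuracy of the Gaussian approximation of the individual means (their Theorem 5).

We begin with the expansion. GLPY state a one-term expansion with remainder of order $(NT)^{-1}\vee T^{-2}$ and impose no smoothness on the innovations. Examples 1 and 2 below show that this statement needs amendment. The classical remedy is Cramér's condition (Petrov, 1975; Bhattacharya and Rao, 1976), which excludes discrete data. It can be avoided for generic weights or atoms (Klartag and Sodin, 2012; Angst and Poly, 2017; Bobkov, 2020) and for some high-dimensional linear statistics (Jirak, Wu and Zhao, 2021). Dolgopyat and Hafouta (2022) characterize validity for bounded integer-valued summands.

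For the Gaussian approximation, put $L=\log(eN)$. Under $J\ge4$ moments, GLPY obtain the bound
$$\Big(\frac{N^{2/J}L^5}{T}\Big)^{1/4}+\frac{N^{1/J}L^{3/2-1/J}}{T^{1/2-1/J}}.\tag{1}$$
The general theory has since advanced considerably.

- For independent vectors with light tails, rates of order $T^{-1/2}$ up to logarithms hold for arbitrary covariance (Lopes and Masini, 2026; Chernozhukov, Chetverikov, Kato and Koike, 2026a).
- Under a $J$th moment envelope, Theorem 2 of the latter paper is sharp for general independent vectors. Here the envelope can be of order $N^{1/J}$, and that theorem then gives the second term of (1), up to logarithms.
- A gap between the pairwise correlations and $\pm1$ improves the power of $T$, for instance to $T^{-1/3}$ for four moments and fixed $N$ (Chernozhukov et al., 2026b).
- Jirak, Peer and Wu (2026) obtain the optimal light-tailed rate for time series, but they need moments of order $\log(NT)$.

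Zhang and Wu (2017) and Kock and Preinerstorfer (2024) show that, with $J$ moments, the approximation breaks down near $N=T^{J/2-1}$. None of these results gives the rate for HDMA($\infty$).

Our contributions are as follows.

1. We characterize the coefficient arrays for which expansions of every order hold for all innovation laws (Theorems 1 and 2). Serial dependence can replace Cramér's condition: for independent AR(1) series, it does so exactly when $N/\log T\to\infty$ (Corollary 1).
2. We find the exact worst-case rate of the Gaussian approximation, logarithms included, for every real $J>2$ (Theorems 3 and 4). Up to logarithms, the first term of (1) is squared and the second is raised to the power $J$. The rate is below what is attainable for general independent vectors. The gain comes from the linear structure of the model, and we claim no improvement outside it.
3. We give a feasible test that works in the whole resulting range of $N$ (Proposition 1).

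Section 2 presents the results and Section 3 concludes. The proofs are in the appendices.

**Notations.** For vectors, $|\cdot|_p$ is the $\ell_p$ norm, $\|\cdot\|=|\cdot|_2$, and inequalities are coordinatewise. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $H_r$ for the probabilists' Hermite polynomials. A hat over a density denotes its Fourier transform. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

## 2 The Setup and Asymptotic Properties

We first outline the arguments and their sources.

1. *Edgeworth expansion.* The Fourier method is classical. We control high frequencies by the distance of the weights from the integers, as in Rudelson and Vershynin (2008) and Klartag and Sodin (2012). In autoregressive panels, the weights on the pre-sample innovations keep this distance large at every frequency.
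2. *Gaussian approximation.* We split the non-Gaussianity of the innovation sums into two parts. The polynomial part is removed by a quantile transform, in the spirit of Rio (2009) and Bobkov (2018). The heavy-tailed part is removed in total variation, jointly over all $N$ coordinates. This coupling (Lemma A3) is the main new step. To pass to rectangles, we keep half of the sample aside to supply anti-concentration. That device belongs to the method of compositions and is also used by Jirak, Peer and Wu (2026). Smoothing by powers of $\sin x/x$ is standard; see Jirak, Wu and Zhao (2021).

The model is
$$\mathbf x_t=\boldsymbol\mu+\sum_{\ell\ge0}\mathbf B_\ell\boldsymbol\varepsilon_{t-\ell},\qquad \mathbf B=\sum_{\ell\ge0}\mathbf B_\ell,\qquad \widetilde{\mathbf B}_\ell=\sum_{r>\ell}\mathbf B_r,$$
where the $N\times N$ matrices $\mathbf B_\ell$ are absolutely summable and may depend on $(N,T)$.

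**Assumption 1.** The $\varepsilon_{jt}$ are i.i.d. with mean 0, variance 1 and $E|\varepsilon_{11}|^J\le M$, for a real $J>2$.

Let $k=\lceil J\rceil-1$, so that $2\le k<J\le k+1$. Let $\psi$ and $\kappa_r$ be the characteristic function and the cumulants of $\varepsilon_{11}$.

GLPY standardize the pooled sum by its long-run variance. In both examples below their assumptions hold, $N=T$, and their Theorem 1 asserts an error $O(T^{-2})$.

**Example 1.** Let $x_{it}=\varepsilon_{it}$ be random signs. The standardized sum has atoms of order $1/T$. No continuous function approximates its distribution function to a smaller order.

**Example 2.** Let $x_{it}=\varepsilon_{it}+\varepsilon_{i,t-1}$ with Gaussian innovations. The pooled sum has variance $N(4T-2)$, so standardizing by $4NT$ causes an error of order $1/T$.

We therefore standardize by the exact variance and account for arithmetic effects explicitly.

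### 2.1 Inference under $\mathbb H_0$

Fix $\mathbf v\in\mathbb R^N$ with $\mathbf w=\mathbf B^\top\mathbf v\neq\mathbf 0$, scaled so that $|\mathbf w|_\infty=1$. The pooled mean corresponds to $\mathbf v\propto\mathbf 1$, and an individual mean to $\mathbf v\propto\mathbf e_i$. Put $N_*=\|\mathbf w\|^2\in[1,N]$.

**Assumption 2.** $\sum_{\ell}\ell\,\|\mathbf B_\ell^\top\mathbf v\|\le K\|\mathbf w\|$.

For $\mathbf v\propto\mathbf1$, GLPY's Assumption 1 with a positive limiting variance implies Assumption 2 and $N_*\asymp N$. We do not need their bound on the column norm of $\mathbf B$.

Write
$$S=\sum_{t=1}^T\mathbf v^\top(\mathbf x_t-\boldsymbol\mu)=\sum_{j\le N}\sum_{s\le T}c_{js}\varepsilon_{js},\qquad V=\sum_{j,s}c_{js}^2,$$
$$\Lambda_r=V^{-r/2}\sum_{j,s}|c_{js}|^r,\qquad \beta_r=\kappa_rV^{-r/2}\sum_{j,s}c_{js}^r.$$
The Edgeworth approximation $G_J$ is defined by
$$\mathcal P(y)=\sum_{\nu}\prod_{r=3}^k\frac1{\nu_r!}\Big(\frac{\beta_ry^r}{r!}\Big)^{\nu_r}=1+\sum_{r\ge3}\alpha_ry^r,\qquad G_J=\Phi-\phi\sum_{r\ge3}\alpha_rH_{r-1},\tag{2}$$
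where $\nu$ runs over nonnegative integers with $\sum_r(r-2)\nu_r\le k-2$. For $J=4$ this is $\Phi(u)+\frac{\beta_3}{6}(1-u^2)\phi(u)$, as in GLPY. Finally, set
$$\Delta_J=\sup_u|\Pr(S\le u\sqrt V)-G_J(u)|,\qquad D(u)=\sum_{j,s}\langle uc_{js}\rangle^2,\qquad \mathcal D(R)=\inf_{1/4\le u\le R}D(u).$$

**Theorem 1.** Under Assumptions 1 and 2, there are $c,C,T_0$, depending only on $(J,M,K)$, such that for $T\ge T_0$ and $R\ge2$,
$$\Delta_J\le C\Big\{\Lambda_J+\frac1{R\sqrt{N_*T}}+e^{-c\mathcal D(R)}\log(RN_*T)\Big\},\qquad \Lambda_J\le C\{(N_*T)^{1-J/2}+T^{-J/2}\}.$$

For $J=4$ and $N_*\asymp N$, the bound on $\Lambda_J$ is GLPY's remainder. The next result shows that $\mathcal D$ is the right correction.

**Theorem 2.** Consider a sequence of panels satisfying Assumption 2, with $T\to\infty$ and $N\le T^a$ for a fixed $a$. The following are equivalent.

1. $\Delta_J=O(\Lambda_J)$ for every $J>2$ and every standardized innovation law with a finite $J$th moment.
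2. $\mathcal D(T^b)/\log T\to\infty$ for every $b>0$.

**Corollary 1.** Let $\mathbf x_t=\boldsymbol\mu+\mathbf A\mathbf u_t$ and $u_{jt}=\rho_ju_{j,t-1}+\varepsilon_{jt}$, where $\mathbf A$ is arbitrary and $\theta\le|\rho_j|\le1-\theta$ for a fixed $\theta>0$. Under Assumption 1, for $T\ge T_0$,
$$\Delta_J\le C\{(N_*T)^{1-J/2}+e^{-cN_*}\log(N_*T)\}.$$
If $\mathbf A=\mathbf I$, $\rho_j\equiv\rho$, $\mathbf v\propto\mathbf 1$ and $N\le T^a$, then statement 1 of Theorem 2 holds if and only if $N/\log T\to\infty$.

This class contains the design of GLPY's first simulation. When $N_*\asymp N\ge C\log T$, the remainder is $O((NT)^{1-J/2})$ for all innovations, including discrete ones. In particular, the term $T^{-2}$ disappears at $J=4$.

### 2.2 Inference under $\mathbb H_1$

Let $\mathbf b_i^\top$ and $\mathbf b_{\ell i}^\top$ be the $i$th rows of $\mathbf B$ and $\mathbf B_\ell$.

**Assumption 3.** For every $i$, $\|\mathbf b_i\|>0$ and $\sum_\ell\ell\|\mathbf b_{\ell i}\|\le K\|\mathbf b_i\|$.

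This is the condition of GLPY's Theorem 5 once the long-run variances are bounded away from zero, which their proof also uses. The matrix $\mathbf B$ may be singular. Let $\mathbf W=T^{-1/2}\sum_{t=1}^T(\mathbf x_t-\boldsymbol\mu)$ and $\mathbf Z\sim N(\mathbf0,\mathbf B\mathbf B^\top)$, and define
$$d=\sup_{\text{rectangles }A}|\Pr(\mathbf W\in A)-\Pr(\mathbf Z\in A)|,\qquad d_{\max}=\sup_u\big|\Pr(|\mathbf W|_\infty\le u)-\Pr(|\mathbf Z|_\infty\le u)\big|.$$
GLPY bound $d_{\max}$, which is at most $d$.

**Theorem 3.** Under Assumptions 1 and 3, for all $N,T\ge1$ and $K\ge0$,
$$d\le C\Big\{\frac{L^{3/2}+KN^{1/J}}{\sqrt T}+\frac{N}{T^{J/2-1}L^{J/2}}\Big\},$$
where $C$ depends only on $(J,M)$.

**Theorem 4.** Fix $J>2$, $K>0$ and $M\ge1+\int|x|^J\phi(x)dx$. Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 3 with all $\|\mathbf b_i\|=1$. Uniformly in $N,T\ge2$,
$$\sup_{\mathcal M}d_{\max}\ \asymp\ \sup_{\mathcal M}d\ \asymp\ \min\Big\{1,\ \frac{N^{1/J}}{\sqrt T}+\frac{N}{T^{J/2-1}L^{J/2}}\Big\}.$$

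Hence, as $T\to\infty$, the Gaussian approximation is uniformly valid if and only if
$$N=o\big(T^{J/2-1}(\log T)^{J/2}\big).\tag{3}$$

Consider $N\asymp T$. For $J=4$, the bound (1) diverges, while the exact rate is $(\log T)^{-2}$. For $J=6$, both (1) and the envelope bound for independent vectors give $T^{-1/6}$ up to logarithms. The exact rate is $T^{-1/3}$, and without serial dependence ($K=0$) Theorem 3 gives $T^{-1/2}(\log T)^{3/2}$. Thus even one moving-average lag can worsen the power of $T$.

### 2.3 Test Statistic

Let $\mathbf P=\mathbf I-\mathbf1\mathbf1^\top/N$ and $Q_{NT}=|T^{-1/2}\sum_t\mathbf P\mathbf x_t|_\infty$. Put $b=\lceil e^{\sqrt{\log T}}\rceil$, and cut the sample into $2b$ consecutive batches of length $m=\lfloor T/(2b)\rfloor$. For $r\le b$, let $\mathbf y_r$ be $(2m)^{-1/2}$ times the difference between the sums of $\mathbf P\mathbf x_t$ over batches $2r$ and $2r-1$.

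Clip each coordinate of $\mathbf y_r$ at $\pm b^{1/6}$ to obtain $\check{\mathbf y}_r$, and put $\widehat{\boldsymbol\Omega}=b^{-1}\sum_r\check{\mathbf y}_r\check{\mathbf y}_r^\top$. Let $\widehat c$ be the conditional $(1-\alpha)$-quantile of the $\ell_\infty$ norm of an $N(\mathbf0,\widehat{\boldsymbol\Omega})$ vector.

**Proposition 1.** Let Assumption 1 and (3) hold, with $T\to\infty$. Suppose that the matrices $\mathbf P\mathbf B_\ell$ satisfy Assumption 3 and that the rows of $\mathbf P\mathbf B$ have norms in $[1/K,K]$. Then $\Pr(Q_{NT}>\widehat c)\to\alpha$ under $\mathbb H_0$. If $\sqrt{T/L}\,|\mathbf P\boldsymbol\mu|_\infty\to\infty$, this probability tends to one.

For $N\asymp T$ this needs $J=4$, whereas GLPY's Proposition 1 with the Bartlett kernel needs $J\ge9$. Their requirement that the grand mean converge faster than $T^{-1/2}$ is also dropped.

## 3 Conclusion

For HDMA($\infty$) panels, the validity of Edgeworth expansions of every order is decided by an arithmetic property of the coefficients, and the Gaussian approximation has the exact rate in Theorem 4. We have not studied expansions for studentized statistics or the finite-sample performance of the test.

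# Appendices

## A1 Some Facts

**On the Beveridge–Nelson decomposition.** Rearranging the sums gives
$$\sum_{t=1}^T(\mathbf x_t-\boldsymbol\mu)=\mathbf B\sum_{s=1}^T\boldsymbol\varepsilon_s-\sum_{s=1}^T\widetilde{\mathbf B}_{T-s}\boldsymbol\varepsilon_s+\sum_{s\le0}(\widetilde{\mathbf B}_{-s}-\widetilde{\mathbf B}_{T-s})\boldsymbol\varepsilon_s.\tag{A.1}$$
Assumption 2 implies
$$\sum_\ell\|\widetilde{\mathbf B}_\ell^\top\mathbf v\|\le K\|\mathbf w\|,\qquad \|\widetilde{\mathbf B}_\ell^\top\mathbf v\|\le K\|\mathbf w\|/(\ell+1).\tag{A.2}$$
Under Assumption 3, the same bounds hold with $\mathbf v=\mathbf e_i$ and $\mathbf w=\mathbf b_i$.

**On moments.** The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum a_{js}\varepsilon_{js}\Big\|_J\le C\Big(\sum a_{js}^2\Big)^{1/2}.\tag{A.3}$$

**On Fourier transforms.** The function $g=G_J'=\phi(1+\sum\alpha_rH_r)$ has $\widehat g(z)=e^{-z^2/2}\mathcal P(\mathsf iz)$. Let $F$ be a distribution function with mean zero and characteristic function $f$. Esseen's lemma (Feller, 1971, XVI.3) states that, for $t_*>0$,
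$$\sup|F-G_J|\le\frac1\pi\int_{-t_*}^{t_*}\frac{|f(t)-\widehat g(t)|}{|t|}dt+\frac{24\sup|g|}{\pi t_*}.$$

**On Gaussian vectors.** Let $\mathbf Y\in\mathbb R^p$ be centered Gaussian with all variances at least $\sigma^2$. Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) states that, for $h\ge0$,
$$\Pr(\mathbf Y\le\mathbf y+h\mathbf1)-\Pr(\mathbf Y\le\mathbf y)\le(h/\sigma)(\sqrt{2\log p}+2).\tag{A.4}$$
Suppose $p\ge2$ and the covariance of another centered Gaussian vector $\mathbf Y'$ differs entrywise from that of $\mathbf Y$ by at most $\eta$. By Chernozhukov et al. (2022, Proposition 2.1),
$$\sup_{\mathbf y}|\Pr(\mathbf Y\le\mathbf y)-\Pr(\mathbf Y'\le\mathbf y)|\le C_\sigma\sqrt\eta\,\log p.\tag{A.5}$$

## A2 Preliminary Lemmas

Constants in these lemmas depend only on $(J,M)$. Put
$$\omega_n=L^{3/2}n^{-1/2}+Nn^{1-J/2}L^{-J/2}.$$

**Lemma A1.** Suppose $|\beta_r|\le C\lambda^{(r-2)/(J-2)}$ for $3\le r\le k$, with $\lambda>0$ sufficiently small. Let $\Gamma(z)=\sum_{r=3}^k\beta_r(\mathsf iz)^r/r!$. For complex $z,\eta$ with $|z|\le2\log(1/\lambda)$ and $|\eta|\le1$,
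$$|e^{\Gamma(z)+\eta}-\mathcal P(\mathsf iz)|\le C\{|\eta|+\lambda|z|(1+|z|)^C\}.$$

**Lemma A2.** If $\mathbf Y$ is centered Gaussian with unit variances, then for all vectors $\mathbf y,\mathbf h$,
$$|\Pr(\mathbf Y\le\mathbf y+\mathbf h)-\Pr(\mathbf Y\le\mathbf y)|\le C|\mathbf h|_J.$$

Deng and Zhang (2020) prove related bounds for unequal variances.

**Lemma A3.** Under Assumption 1, $\mathbf S=n^{-1/2}\sum_{t=1}^n\boldsymbol\varepsilon_t$ can be coupled with $\boldsymbol\xi\sim N(\mathbf0,\mathbf I_N)$ so that, for every $2N\times N$ matrix $\mathbf A$ with rows of unit norm,
$$E\min\{1,\sqrt L\,|\mathbf A(\mathbf S-\boldsymbol\xi)|_\infty\}\le C\omega_n.$$

**Lemma A4.** For such $\mathbf A$, let $\mathbf X_n=\mathbf A\sum_{t=1}^n\boldsymbol\varepsilon_t$ and $\mathbf Y_n=\sqrt n\,\mathbf A\boldsymbol\xi$. Then
$$\sup_{\mathbf y}|\Pr(\mathbf X_n\le\mathbf y)-\Pr(\mathbf Y_n\le\mathbf y)|\le C\omega_n.$$

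## A3 Proofs of the Main Results

**Proof of Theorem 1.** By (A.1) and (A.2), $c_{js}=w_j1\{1\le s\le T\}+d_{js}$ with $\sum d_{js}^2\le4K^2N_*$. Hence $V\asymp N_*T$ for $T\ge T_0$. Since $\sum_j|w_j|^J\le N_*$,
$$\Big(\sum|c_{js}|^J\Big)^{1/J}\le(N_*T)^{1/J}+2K\sqrt{N_*}.$$
This proves the bound on $\lambda:=\Lambda_J$.

Fix $1\le s\le T/2$. By (A.2), the indices $j$ with $|d_{js}|>|w_j|/2$ satisfy $\sum w_j^2\le16K^2N_*/T^2\le N_*/2$. All other indices satisfy $|w_j|/2\le|c_{js}|\le3/2$. Thus $D(u)\ge cVu^2$ for $|u|\le1/4$, and
$$D(u)\ge\min\{cVu^2,\mathcal D(R)\}\qquad(|u|\le R).$$

Let $\varepsilon^\circ$ be the difference of two independent innovations. Its variance is 2 and its $J$th moment is bounded, so $\Pr(1\le|\varepsilon^\circ|\le C_0)\ge c$ for some $C_0$. Also,
$$|\psi(y)|\le\exp\{-\tfrac12E(1-\cos y\varepsilon^\circ)\},\qquad 1-\cos2\pi x\ge8\langle x\rangle^2.$$
Therefore the characteristic function $f$ of $S/\sqrt V$ satisfies, for $|t|\le t_*:=R\sqrt V/C_0$,
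$$|f(t)|\le\exp\Big\{-4E\,D\Big(\frac{t\varepsilon^\circ}{2\pi\sqrt V}\Big)\Big\}\le e^{-ct^2}+e^{-c\mathcal D(R)}.\tag{A.6}$$

For low frequencies, Hölder's inequality and $\Lambda_2=1$ give $|\beta_r|\le C\lambda^{(r-2)/(J-2)}$. Moreover, $\max|c_{js}|/\sqrt V\le\lambda^{1/J}$ and
$$\log\psi(y)=\sum_{r=2}^k\kappa_r(\mathsf iy)^r/r!+O(|y|^J)\qquad(|y|\le c).$$
So for $|t|\le\log(1/\lambda)$ we have $f(t)=\exp\{-t^2/2+\Gamma(t)+O(\lambda|t|^J)\}$. By Lemma A1, this range contributes $O(\lambda)$ to Esseen's integral.

By (A.6) and $|\widehat g(t)|\le Ce^{-t^2/4}$, the remaining range contributes at most $C\lambda+Ce^{-c\mathcal D(R)}\log(RN_*T)$. Esseen's lemma completes the proof. ∎

**Proof of Theorem 2.** Assume statement 2. The preceding proof gives $\sum_jc_{j1}^2\ge N_*/8$, so $\Lambda_J\ge(c/(NT))^{J/2}$, which is at least a fixed negative power of $T$. Theorem 1 with $R=T^b$ and $b$ large gives statement 1.

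Suppose statement 2 fails. Then for some $b$, along a subsequence, there is $u\in[1/4,T^b]$ with $D(u)\le b\log T$. Let the innovations equal $0,2,-2$ with probabilities $3/4,1/8,1/8$. Then
$$\psi(\pi x)=1-\tfrac12\sin^2(\pi x)\ge e^{-\pi^2\langle x\rangle^2}.$$
At $t=\pi u\sqrt V$ we obtain $f(t)\ge T^{-\pi^2b}$. Also $c\sqrt T\le t\le CT^{b+(a+1)/2}$, so $|\widehat g(t)|\le Ce^{-cT}$.

Let $F$ be the distribution function of $S/\sqrt V$. Since $|F(x)-G_J(x)|\le\min\{\Delta_J,C/x^2\}$, integration by parts gives
$$|f(t)-\widehat g(t)|\le t\int|F-G_J|\le Ct\sqrt{\Delta_J}.$$
Hence $\Delta_J\ge c_JT^{-b'}$ along the subsequence, with $b'$ independent of $J$. As $\Lambda_J\le C_JT^{1-J/2}$, statement 1 fails for large $J$. ∎

**Proof of Corollary 1.** The $j$th coordinate of $\mathbf B_\ell^\top\mathbf v$ is $w_j(1-\rho_j)\rho_j^\ell$, so Assumption 2 holds with $K=K(\theta)$. Moreover,
$$c_{js}=w_j(1-\rho_j^{T-s+1})\quad(1\le s\le T),\qquad c_{j,-\ell}=w_j\rho_j^{\ell+1}(1-\rho_j^T)\quad(\ell\ge0).$$
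Thus $\Lambda_J\le C(N_*T)^{1-J/2}$.

Given $u\ge1/4$ and $j$, take the first $\ell$ with $u|c_{j,-\ell}|\le1/2$. If $\ell=0$, then $\langle uc_{j,-\ell}\rangle\ge\theta^2|w_j|/4$. If $\ell>0$, then $\langle uc_{j,-\ell}\rangle\ge\theta/2$. Hence $D(u)\ge\theta^4N_*/16$ for all $u\ge1/4$. Theorem 1 with $R=(N_*T)^{J/2}$ gives the bound.

In the special case we may take $\mathbf w=\mathbf1$, so $D(1)\le\sum d_{js}^2\le CN$. Thus $\mathcal D(R)\asymp N$ for all $R\ge1$, and Theorem 2 applies. ∎

**Proof of Theorem 3.** We may assume $T\ge2$ and, after rescaling coordinates, $\|\mathbf b_i\|=1$. Stack each $\mathbf B_\ell$ on top of $-\mathbf B_\ell$, and let $\mathbf A$ be the stacked version of $\mathbf B$. It then suffices to treat orthants in $\mathbb R^{2N}$. If $K=0$, the result is Lemma A4, so let $K>0$.

Put $m=\lfloor T/2\rfloor$. By (A.1),
$$\sqrt T\,\mathbf W=\mathbf X_T+\mathbf r'+\mathbf r'',\qquad \mathbf r'=-\sum_{s=1}^m\widetilde{\mathbf B}_{T-s}\boldsymbol\varepsilon_s,$$
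where $\mathbf r''$ does not involve $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_m$. By (A.2) and (A.3), $\|r_i'\|_J\le CK/\sqrt T$ and $\|r_i''\|_J\le CK$. Hence $E|\mathbf r''|_J\le CKN^{1/J}$. With $h=KN^{1/J}/\sqrt L$, Markov's inequality and $L^J\le CN$ give
$$\Pr(|\mathbf r'|_\infty>h)\le C(L/T)^{J/2}\le C\omega_T.$$
So, up to $C\omega_T$, $\Pr(\sqrt T\,\mathbf W\le\mathbf y)$ lies between the two probabilities $\Pr(\mathbf X_T+\mathbf r''\le\mathbf y\pm h\mathbf1)$.

Condition on all innovations other than $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_m$. Apply Lemma A4 to $\mathbf X_m$, then (A.4) for the shift $h\mathbf 1$ and Lemma A2 for the shift $\mathbf r''$. This gives
$$|\Pr(\mathbf X_T+\mathbf r''\le\mathbf y\pm h\mathbf1)-\Pr(\mathbf X_T\le\mathbf y)|\le C\omega_m+C\frac{h\sqrt L+E|\mathbf r''|_J}{\sqrt m}\le C\omega_T+\frac{CKN^{1/J}}{\sqrt T}.$$
Lemma A4 for $\mathbf X_T$ completes the proof. ∎

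**Proof of Theorem 4.** The upper bound follows from Theorem 3 and $L^{3/2}\le CN^{1/J}$.

For the lower bounds, let $\tau\ge\tau_0$, with $\tau_0=\tau_0(J)$ large. Let an innovation equal each of $\pm\tau$ (a "jump") with probability $\tau^{-J}/2$. Otherwise let it be $N(0,\varsigma^2)$, where
$$\varsigma^2=\frac{1-\tau^{2-J}}{1-\tau^{-J}}\in[1-\tau^{2-J},1]\subset[1/2,1].$$
This law satisfies Assumption 1.

*The second term.* We use a single large observation, as do Zhang and Wu (2017) and Kock and Preinerstorfer (2024). Let $\mathbf x_t=\boldsymbol\varepsilon_t$, $u=\tau_0\sqrt L$ and $\tau=u\sqrt T$. Put
$$\eta=T\tau^{-J}=T^{1-J/2}u^{-J}\le1/4,\qquad p_0=2(1-\Phi(u))\le1/(2N).$$

The first series has no jump with probability at least $1-\eta$. In that case $W_1\sim N(0,\varsigma^2)$, and $1/\varsigma-1\le2\eta u^2$. So the conditional probability of $|W_1|>u$ is at least $p_0-4\eta u^3\phi(u)$.

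There is exactly one jump with probability at least $3\eta/4$. In that case $|W_1|>u$ has conditional probability at least $1/2$, by symmetry. For large $\tau_0$ we conclude that $\Pr(|W_1|>u)\ge p_0+\eta/4$. By independence across series,
$$d_{\max}\ge(1-p_0)^N\{1-(1-\eta/4)^N\}\ge c\min\{1,NT^{1-J/2}L^{-J/2}\}.$$

*The first term.* Let $\tau=\tau_0N^{1/J}$. For $\vartheta\in\{0,K\}$, consider
$$x_{1t}=\varepsilon_{1t},\qquad x_{it}=\varepsilon_{1t}+\vartheta(\varepsilon_{it}-\varepsilon_{i,t-1})\quad(i\ge2).$$
Both models belong to $\mathcal M$ and have the same Gaussian vector $\mathbf Z$. Let $\mathcal E$ be the event that $\varepsilon_{iT}=\tau$ and $\varepsilon_{i0}\le0$ for some $i\ge2$. It is independent of $W_1$, and $\Pr(\mathcal E)\ge c$.

If $\vartheta=0$, then $|\mathbf W|_\infty=|W_1|$. If $\vartheta=K$, then $|\mathbf W|_\infty\ge|W_1|$, and on $\mathcal E$ also $|\mathbf W|_\infty\ge W_1+h$, where $h=K\tau/\sqrt T$. The two distribution functions of $|\mathbf W|_\infty$ therefore differ at $u$ by at least
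$$c\Pr(u-h<W_1\le u,\ W_1\ge0).$$
Symmetry and Chebyshev's inequality give $\Pr(0\le W_1\le2)\ge3/8$. Covering $[0,2]$ by intervals of length $h$, we find $u$ for which the difference is at least $c\min\{1,h\}$. One of the two models thus has $d_{\max}\ge c\min\{1,N^{1/J}/\sqrt T\}$. ∎

**Proof of Proposition 1.** The vectors $\mathbf y_r$ do not depend on $\boldsymbol\mu$. By (A.1)–(A.3), $\mathbf y_r=\mathbf y_r^0+\mathbf z_r/\sqrt m$. Here the $\mathbf y_r^0$ are i.i.d. and centered, with covariance $\boldsymbol\Omega=\mathbf P\mathbf B\mathbf B^\top\mathbf P$. All coordinates of $\mathbf y_r^0$ and $\mathbf z_r$ are bounded in $L^J$.

Put $\tau=b^{1/6}$. The largest entry of $\widehat{\boldsymbol\Omega}-\boldsymbol\Omega$ is bounded by three contributions:

- Clipping is 1-Lipschitz, so replacing $\mathbf y_r$ by $\mathbf y^0_r$ costs $O_P(\tau N^{1/J}/\sqrt m)$.
- Hoeffding's inequality and a union bound give a sampling error $O_P(\tau^2\sqrt{L/b})$.
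- The clipping bias is $O(\tau^{2-J})$.

Under (3), $L=O(\log T)$ and $N^{1/J}=O(T^{1/2-1/J}\sqrt{\log T})$. Since $b$ grows faster than every power of $\log T$ and slower than every power of $T$, all three terms are $o_P(L^{-2})$.

Apply (A.5) to the stacked vectors. For each small $\epsilon>0$, with probability tending to one, $\widehat c$ lies between the $(1-\alpha\pm\epsilon)$-quantiles of the continuous variable $|\mathbf P\mathbf Z|_\infty$. Under $\mathbb H_0$ we have $Q_{NT}=|\mathbf P\mathbf W|_\infty$, and Theorem 3 applied to $\mathbf P\mathbf x_t$ gives the size. In general $\widehat c$ and $|\mathbf P\mathbf W|_\infty$ are $O_P(\sqrt L)$, which gives the power. ∎

## A4 Proofs of the Preliminary Lemmas

**Proof of Lemma A1.** We have $|\Gamma(z)|\le C\lambda^{1/(J-2)}|z|(1+|z|)^k\le1$. Hence
$$e^{\Gamma+\eta}=\sum_{j=0}^{k-2}\Gamma^j/j!+O(|\Gamma|^{k-1}+|\eta|).$$
The sum contains every term of $\mathcal P(\mathsf iz)$. Each of its other terms has $\sum(r-2)\nu_r\ge k-1\ge J-2$, and so has a coefficient of order $\lambda$. Likewise, $|\Gamma|^{k-1}\le C\lambda|z|(1+|z|)^C$. ∎

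**Proof of Lemma A2.** By monotonicity, it suffices to treat $\mathbf h\ge\mathbf0$. Order the coordinates so that $h_1\ge h_2\ge\cdots$, which gives $h_i\le|\mathbf h|_J\,i^{-1/J}$. Raise the thresholds one block $\{2^s\le i<2^{s+1}\}$ at a time. The resulting increase in probability is at most the increase for that block alone. By (A.4), this is at most $C|\mathbf h|_J2^{-s/J}\sqrt{s+1}$, which is summable in $s$. ∎

**Proof of Lemma A3.** We may assume $\omega_n\le c_0$ for a small constant $c_0$, since otherwise any coupling works. Then $n$ is large, $L/n$ is small, and $L\le C\log n$. Put $\delta=n^{1-J/2}$. Define $G=G_J$ and $g=G'$ by (2) with $\beta_r=\kappa_rn^{1-r/2}$. Lemma A1 applies with $\lambda=\delta$.

*Step 1: the truncated characteristic function.* Write the law of $\varepsilon_{11}/\sqrt n$ as $\pi=\pi_0+\pi_1$, where $\pi_0$ is its restriction to $[-1,1]$. Let $\chi(z)=\int e^{\mathsf izx}\pi_0(dx)$, and write $t=\operatorname{Re}z$ and $J'=\min\{J,3\}$. For $|\operatorname{Im}z|\le1$, Taylor's formula and Assumption 1 give
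$$\chi(z)=\sum_{r=0}^k\frac{E\varepsilon_{11}^r}{r!}\Big(\frac{\mathsf iz}{\sqrt n}\Big)^r+O\Big(\frac{(1+|z|)^{k+1}}{n^{J/2}}\Big),\qquad \chi(z)=1-\frac{z^2}{2n}+O\Big(\frac{(1+|z|)^{J'}}{n^{J'/2}}\Big).$$
By the second expansion, there is $c_1>0$ such that $|\chi(z)|^n\le e^{-t^2/4}$ for $C\le|t|\le2c_1\sqrt n$. We choose $c_1$ so that also $|\psi(t/\sqrt n)|^n\le e^{-t^2/4}$ for $|t|\le c_1\sqrt n$.

By the first expansion, for $|t|\le\log(1/\delta)$,
$$n\log\chi(z)=-z^2/2+\Gamma(z)+O(\delta(1+|z|)^{k+1}).$$
Use Lemma A1 in this range, and the bound $Ce^{-t^2/4}$ for both $\chi^n$ and $\widehat g$ outside it. We obtain
$$|\chi(z)^n-\widehat g(z)|\le C\delta e^{-t^2/8}\qquad(|t|\le2c_1\sqrt n,\ |\operatorname{Im}z|\le1).$$
By Cauchy's formula, the derivatives of $\chi^n-\widehat g$ of order at most $k+3$ are bounded by $C\delta e^{-t^2/16}$ at real $t$ with $|t|\le c_1\sqrt n$.

*Step 2: smoothing.* Let $p=2\lceil L\rceil+2k+4$, and let $U_0$ have density proportional to $(\sin x/x)^{2p}$. Its characteristic function vanishes outside $[-2p,2p]$, and $\int(\sin x/x)^{2p}dx\ge c/\sqrt p$. We have $|\sin x/x|\le e^{-x^2/6}$ for $|x|\le\pi$, and $|\sin x/x|\le1/|x|$ elsewhere. Hence, for $2\le q\le p$,
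$$E|U_0|^q\le(Cq/p)^{q/2}+C\sqrt p\,3^{-p}\le(C'q/p)^{q/2},$$
where the last step uses $(p/q)^{q/2}\le e^{p/(2e)}$. So $U=2pU_0/c_1$ is symmetric and satisfies
$$\|U\|_q\le C\sqrt{pq}\qquad(2\le q\le p).\tag{A.7}$$
Let $\gamma$ be the density of $U/\sqrt n$. Then $\widehat\gamma$ vanishes outside $[-c_1\sqrt n,c_1\sqrt n]$. Also $\|U/\sqrt n\|_{k+3}\le1/2$, so the first $k+3$ derivatives of $\widehat\gamma$ are bounded. Step 1 and Fourier inversion give
$$|(\pi_0^{*n}-g)*\gamma(x)|\le C\delta(1+|x|)^{-k-3}.$$

Next, a union bound over the position of a large summand gives
$$0\le\pi^{*n}-\pi_0^{*n}\le n\,\pi_1*\pi^{*(n-1)},\qquad n\int(1+|x|^J)\pi_1(dx)\le2M\delta.$$
The density $\pi^{*(n-1)}*\gamma$ is bounded by Fourier inversion, and its $J$th moment is bounded by (A.3). Define the norm
$$\|f\|_*=\sup|f|+\int(1+|x|^J)|f(x)|dx.$$
Since $J\le k+1$, the density $f_1=\pi^{*n}*\gamma$ satisfies
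$$\|f_1-g*\gamma\|_*\le C\delta.\tag{A.8}$$

*Step 3: the quantile transform.* In (2) we now have $|\alpha_3|\le Cn^{-1/2}$ and $|\alpha_r|\le C/n$ for $r\ge4$. Put $a=\log n$. On $[-a-1,a+1]$,
$$g\ge\phi/2,\qquad |G(x)-\Phi(x)|\le Cn^{-1/2}(1+x^2)\phi(x).$$
For $|z|\le a$, let $s=C'n^{-1/2}(1+z^2)$ with $C'$ large. Then $g\ge\phi(z)/4$ on $[z-s,z+s]$, so $G(z-s)\le\Phi(z)\le G(z+s)$. There is therefore an increasing function $\Psi$ on $[-a,a]$ with $G(\Psi(z))=\Phi(z)$ and
$$|\Psi(z)-z|\le Cn^{-1/2}(1+z^2).\tag{A.9}$$
Set $\Psi(z)=z$ for $|z|>a$. The variable $\Psi(\xi_1)$ has density
$$g^\circ=g1_{[\Psi(-a),\Psi(a)]}+\phi1_{\{|x|>a\}}.$$
This agrees with $g$ on $[-a+1,a-1]$, so $\|g^\circ-g\|_*\le C\delta$. As $\int xg(x)dx=0$, it follows that $|E\Psi(\xi_1)|\le C\delta$.

Put $f_2=g^\circ*\gamma$. By (A.8), $\|f_1-f_2\|_*\le C\delta$. Let $I=[-\sqrt L,\sqrt L]$. Since $\sqrt L\le a-2$ and $\Pr(|U|\le\sqrt n)\ge3/4$,
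$$f_2\ge c\,\phi(\sqrt L+1)\ge cN^{-1/2}e^{-\sqrt L}\quad\text{on }I,\qquad \int_If_2\ge c.$$

*Step 4: total variation for the product laws.* Define a density $f_3$ by
$$f_3=f_2\ \text{ off }I,\qquad f_3=f_1\cdot\frac{\int_If_2}{\int_If_1}\ \text{ on }I.$$
We have $|\int_I(f_1-f_2)|\le\int_{I^c}|f_1-f_2|\le C\delta L^{-J/2}$, and $f_1$ is bounded. Hence
$$\int|f_1-f_3|\le C\delta L^{-J/2},\qquad \sup|f_3-f_2|\le C\delta.$$
The lower bound on $f_2$ then gives
$$\mathrm{KL}(f_3\,\|\,f_2)\le\int_I\frac{(f_3-f_2)^2}{f_2}\le C\delta^2\sqrt{NL}\,e^{\sqrt L}.$$
Use subadditivity of total variation to compare $f_1^{\otimes N}$ with $f_3^{\otimes N}$. Use Pinsker's inequality and additivity of KL to compare $f_3^{\otimes N}$ with $f_2^{\otimes N}$. This yields
$$\mathrm{TV}(f_1^{\otimes N},f_2^{\otimes N})\le C\delta\big\{NL^{-J/2}+N^{3/4}L^{1/4}e^{\sqrt L/2}\big\}\le C\omega_n.$$

*Step 5: the coupling.* Let $\mathbf U$ and $\mathbf U'$ have i.i.d. coordinates distributed as $U$, with $\mathbf U$ independent of $\mathbf S$ and $\mathbf U'$ independent of $\boldsymbol\xi$. Apply $\Psi$ coordinatewise. The vectors $\mathbf S+\mathbf U/\sqrt n$ and $\Psi(\boldsymbol\xi)+\mathbf U'/\sqrt n$ have densities $f_1^{\otimes N}$ and $f_2^{\otimes N}$.

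Couple these two vectors maximally, and draw $(\mathbf S,\mathbf U)$ and $(\boldsymbol\xi,\mathbf U')$ from their conditional laws given the respective vectors. Outside an event of probability at most $C\omega_n$,
$$\mathbf S-\boldsymbol\xi=\{\Psi(\boldsymbol\xi)-\boldsymbol\xi\}+(\mathbf U'-\mathbf U)/\sqrt n.$$

Let $\boldsymbol\zeta$ be any of $\mathbf U$, $\mathbf U'$ and $\sqrt n\{\Psi(\boldsymbol\xi)-\boldsymbol\xi\}$. Its coordinates are i.i.d. and, by (A.7) and (A.9), satisfy $\|\zeta_j\|_q\le C\sqrt{pq}$ for $2\le q\le p$. After symmetrization, the odd moments vanish and the even moments up to order $p$ are at most those of $N(0,Cp)$. Expanding the $p$th power therefore gives $\|\mathbf a^\top(\boldsymbol\zeta-E\boldsymbol\zeta)\|_p\le Cp$ for every unit vector $\mathbf a$. Hence
$$E|\mathbf A(\boldsymbol\zeta-E\boldsymbol\zeta)|_\infty\le C(2N)^{1/p}p\le CL.$$
The only nonzero mean satisfies $|\mathbf A\,E\Psi(\boldsymbol\xi)|_\infty\le C\sqrt N\delta$. Altogether,
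$$E\min\{1,\sqrt L|\mathbf A(\mathbf S-\boldsymbol\xi)|_\infty\}\le C\{\omega_n+L^{3/2}n^{-1/2}+\sqrt{NL}\,\delta\}\le C\omega_n.\qquad∎$$

**Proof of Lemma A4.** Let
$$\mathcal Q_n(h)=\sup_{\mathbf y}\{\Pr(\mathbf X_n\le\mathbf y+h\mathbf1)-\Pr(\mathbf X_n\le\mathbf y)\}.$$
This function is nondecreasing and subadditive, so $\mathcal Q_n(h)\le(1+h/h')\mathcal Q_n(h')$ for $h'>0$. Put $h_n=\omega_n\sqrt{n/L}$ and $a_n=\mathcal Q_n(h_n)/\omega_n$. We first show that $a_n\le C$. Clearly $a_1\le1$.

For $n\ge2$, let $m=\lfloor n/2\rfloor$ and $m'=n-m$. Then $\omega_m\asymp\omega_{m'}\asymp\omega_n$ and $h_{m'}\asymp h_n$. Write $\mathbf X_n=\mathbf X_m+\mathbf X'$, where $\mathbf X'$ is distributed as $\mathbf X_{m'}$. Couple $\mathbf X_m$ with $\mathbf Y_m$ by Lemma A3, independently of $\mathbf X'$. Then $\Xi=|\mathbf X_m-\mathbf Y_m|_\infty$ satisfies
$$E\min\{1,\Xi\sqrt{L/n}\}\le C\omega_n.\tag{A.10}$$

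Fix $\Theta\ge1$. If $\Theta\omega_n>1$, then $a_n\le\Theta$. Otherwise (A.10) gives $\Pr(\Xi>\Theta h_n)\le C/\Theta$. Split the event $\{\mathbf X_n\le\mathbf y+h_n\mathbf1,\ \mathbf X_n\not\le\mathbf y\}$ into two parts.

- On $\{\Xi\le\Theta h_n\}$, the vector $\mathbf Y_m+\mathbf X'$ lies in a layer of width $(1+2\Theta)h_n$. By (A.4), this has probability at most $C\Theta\omega_n$.
- On $\{\Xi>\Theta h_n\}$, condition on $(\mathbf X_m,\mathbf Y_m)$. This part has probability at most $(C/\Theta)\mathcal Q_{m'}(h_n)\le(C'/\Theta)a_{m'}\omega_n$.

Taking $\Theta=2C'\vee1$ gives $a_n\le C+a_{m'}/2$. By induction $a_n\le C$, and therefore
$$\mathcal Q_n(h)\le C\{\omega_n+h\sqrt{L/n}\}\qquad(h\ge0).$$

Now condition on $(\mathbf X_m,\mathbf Y_m)$ once more. Since $\mathcal Q_{m'}\le1$, this bound and (A.10) give
$$|\Pr(\mathbf X_m+\mathbf X'\le\mathbf y)-\Pr(\mathbf Y_m+\mathbf X'\le\mathbf y)|\le E\mathcal Q_{m'}(\Xi)\le C\omega_n.$$
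Finally, couple $\mathbf X'$ with a copy of $\mathbf Y_{m'}$ by Lemma A3, independently of $\mathbf Y_m$. Conditioning on this pair and applying (A.4) to $\mathbf Y_m$ shows that the second replacement also costs at most $C\omega_n$. The case $n=1$ is trivial because $\omega_1\ge1$. ∎
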